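# Ridges, Random Samples, and the Width of Regularized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The width of a shallow ReLU network is its number of neurons. When the network is fitted to $M$ samples under a Radon-domain total-variation penalty, the representer theorem bounds the width of the extreme solutions by $M$. We determine the actual order of this width for independent samples in a fixed dimension $d$. We assume an input density that is bounded above and below on a ball, a smooth and locally strongly convex loss, a coercive risk, and nondegenerate sub-exponential residuals. This covers noisy least squares, as well as logistic classification of classes that are not linearly separable.

For a fixed regularization parameter, we prove that the width equals $M$ times the squared distance between the empirical and population solutions, with high probability and up to terms and factors $M^{o(1)}$. It is at most $M^{d/(2d+3)+o(1)}$, hence less than $\sqrt M$, and this exponent is attained in every dimension. If the risk has a minimizer of finite cost, the same upper bound holds for vanishing parameters, down to the minimax scale up to logarithms. If the population solution is nondegenerate and spreads regularly over a $\kappa$-dimensional set of hyperplanes, the exponent at a fixed parameter is $\kappa/(2\kappa+3)$.

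## 1 Introduction

A ReLU neuron computes the ridge $x\mapsto(\xi^\top x-t)_+$, which is determined by the hyperplane $\{\xi^\top x=t\}$ up to an affine function. A shallow network is therefore described by a measure on hyperplanes. One recovers this measure by applying $\Delta_{\rm R}={\rm K}_{\rm rad}{\rm R}\Delta$, the Laplacian followed by the filtered Radon transform. Its total variation is the function-space form of weight decay (Ongie et al., 2020; Parhi and Nowak, 2021; see also Bach, 2017). Training then amounts to the minimization of

$$J_M(f)=\frac1M\sum_{m=1}^M E\big(y_m,f(x_m)\big)+\lambda\|\Delta_{\rm R}f\|_{\mathcal M}.\tag{1}$$

Unser (2022) showed that the solution set is the closed convex hull of networks

$$f(x)=p_0(x)+\sum_{j=1}^{K}a_j(\xi_j^\top x-t_j)_+\tag{2}$$

with $p_0$ affine and $K<M$. He also raised the problem of identifying the sparsest solution when $d>1$.

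The inequality $K<M$ comes from a dimension count that ignores both $\lambda$ and the data. Debarre et al. (2022) point out that it is usually uninformative even for $d=1$. The bounds that apply to all solutions, in closely related formulations, are of order $M^{O(d)}$ (de Dios and Bruna, 2020; Del Grande et al., 2026). These results leave open how much sparsity the penalty really produces. A perturbation argument around the infinite-sample solution $f_\lambda$ cannot settle the matter in general, because $f_\lambda$ may have a continuum of neurons.

We show that the width is governed by the sampling fluctuations. The neurons of a solution sit where a Radon-domain function, the dual certificate, reaches the levels $\pm\lambda$. On a cube of side $h$, sampling gives this function a random relief of height $M^{-1/2}h^{3/2}$. To place many separated neurons in the cube, the estimator must flatten that relief. Because the Radon transform is smoothing, each flattened cube costs about $1/M$ in squared error, whatever the value of $h$. The estimation error thus limits the number of neurons.

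Under the assumptions summarized in the abstract and stated in Section 2.2, this argument gives the following results, each with high probability.

- **A width–error law.** For fixed $\lambda$, every extreme solution $\hat f$ with $K$ neurons satisfies
$$1+K=M^{o(1)}\big(1+M\|\hat f-f_\lambda\|_2^2\big).$$
Moreover, all extreme solutions are as sparse as the sparsest one, up to a factor $M^{o(1)}$.
- **A sublinear representer theorem.** The bound $K<M$ can be replaced by $K\le M^{d/(2d+3)+o(1)}$. The same quantity bounds the number of directions used by all solutions together. This holds for fixed $\lambda$. If the risk has a minimizer of finite cost, it also holds for $M^{-(d+3)/(2d+3)}\log^2M\le\lambda\le1$.
- **Sharp exponents.** For fixed $\lambda$, a regular and nondegenerate population solution of dimension $\kappa$ leads to $K=M^{\kappa/(2\kappa+3)+o(1)}$. Each of the exponents with $\kappa=1,\dots,d$ occurs, for the quadratic loss and for the logistic loss.

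The labels need not have a density. In logistic classification, they may even be a deterministic function of the input.

Section 2 sets up the problem. Section 3 introduces local coordinates on the Radon domain and quantifies the smoothing. Section 4 contains the main probabilistic ingredient, an anti-concentration inequality for the certificate. The width–error law is proved in Section 5 (Theorem 7) and the sharp exponents in Section 6 (Theorem 8). Standard empirical-process arguments are collected in the appendix.

## 2 Mathematical Preliminaries

### 2.1 Notations

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, with $d\ge1$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\mathbb B$, while $|\cdot|$ denotes the Euclidean norm or the volume. The space of polynomials of degree at most $j$ in $d$ variables is $\mathcal P_j$. The set $\mathcal Z$ of hyperplanes that meet $\mathbb B$ is $[-1,1]\times\mathbb S^{d-1}$, with $(t,\xi)$ and $(-t,-\xi)$ identified.

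The operator $\Delta_{\rm R}$ maps its native space onto the finite measures on hyperplanes. Its null space is $\mathcal P_1$, and it maps $(\xi^\top x-t)_+$ to the unit mass at $(t,\xi)$ (Unser, 2022). Hyperplanes outside $\mathcal Z$ add cost and contribute only an affine function on $\mathbb B$. For inputs in $\mathbb B$, we may therefore minimize over the space $\mathcal N$ of functions

$$f(x)=p_0(x)+\int_{\mathcal Z}\tfrac12|\xi^\top x-t|\,{\rm d}\mu(t,\xi),\qquad p_0\in\mathcal P_1,\quad \mu=\Delta_{\rm R}f.\tag{3}$$

We set $\mathcal F_B=\{f\in\mathcal N:\|\mu\|_{\mathcal M}+\|f\|_\infty\le B\}$. This set is weak\* compact and uniformly Lipschitz. On it, weak\* convergence implies uniform convergence on $\mathbb B$.

Let $\mathcal S$ be the solution set of (1). We measure its sparsity by two numbers.

- $K_{\min}$ is the least number of neurons of a solution of the form (2).
- $K_{\max}$ is the least integer such that every extreme point of $\mathcal S$ has at most $K_{\max}$ neurons, and the measures of all solutions together involve at most $K_{\max}$ directions $\pm\xi$.

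In particular, every solution is an affine function plus at most $K_{\max}$ ridges.

The positive constants $c,C$ may depend on $d$, the loss, the law of the data, and any parameter declared fixed. They never depend on $M$, which is always assumed to be large. A statement holds *with overwhelming probability* (w.o.p.) if, for each $A>0$, its probability is at least $1-M^{-A}$ for large $M$, with constants that may depend on $A$. Our bounds of this kind are uniform, so that polynomially many of them can be imposed at once.

### 2.2 Statistical Model

The samples $(x_m,y_m)$ are independent copies of a pair $(X,Y)$ with law $P$. The loss $E(y,\hat y)\ge0$ is twice continuously differentiable in $\hat y$, with derivatives $E'$ and $E''$. The population risk and objective are

$$L(f)=\mathbb E\,E(Y,f(X)),\qquad J(f)=L(f)+\lambda\|\Delta_{\rm R}f\|_{\mathcal M}.$$

The following assumptions are in force throughout.

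- **(A1)** $X$ takes values in $\mathbb B$ and has a density $\rho$ with $c\le\rho\le C$ there.
- **(A2)** $L(0)<\infty$ and $\mathbb E[\exp(|E'(Y,0)|/C)\mid X]\le2$. For each $T$, one has $c_T\le E''(y,\hat y)\le C_T$ whenever $|\hat y|\le T$.
- **(A3)** For each $T$, one has $\inf_{|\hat y|\le T}\mathbb E[\,|E'(Y,\hat y)|\mid X]\ge c_T>0$ almost surely.
- **(A4)** $L(p_0)\to\infty$ as $p_0\to\infty$ in $\mathcal P_1$.

The quadratic loss $\frac12(y-\hat y)^2$ satisfies (A2)–(A4) when $Y$ is a bounded function of $X$ plus independent, nonconstant, sub-exponential noise. The logistic loss $\log(1+{\rm e}^{\hat y})-y\hat y$, with $y\in\{0,1\}$, always satisfies (A2) and (A3). It satisfies (A4) unless $(2Y-1)p_0(X)\ge0$ almost surely for some nonzero $p_0\in\mathcal P_1$.

Let $r_M=M^{-(d+3)/(2d+3)}$. We consider two regimes.

- **(R1)** The parameter $\lambda\in(0,1]$ is fixed.
- **(R2)** The risk $L$ has a minimizer $f^*$ in $\mathcal N$, and $\lambda$ is a deterministic function of $M$ with $r_M\log^2M\le\lambda\le1$.

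In either regime, there is a $B$ independent of $M$ such that

$$J(f)\le\inf J+\lambda\quad\Longrightarrow\quad f\in\mathcal F_B.\tag{4}$$

Indeed, the cost of such an $f$ is at most $L(0)/\lambda+1$ in (R1) and $\|\Delta_{\rm R}f^*\|_{\mathcal M}+1$ in (R2). Also, $L(f)\le L(0)+1$. Write $f=p_0+g$ as in (3), so that $\|g\|_\infty\le C$. Convexity gives $L(p_0/2)\le\frac12L(f)+\frac12L(-g)\le C$, and (A4) then bounds $p_0$.

By compactness, $J$ has a minimizer $f_\lambda\in\mathcal F_B$, whose values on $\mathbb B$ are unique. We fix one such minimizer and write $\mu_\lambda=\Delta_{\rm R}f_\lambda$.

### 2.3 Dual Certificates

The population residual is $z=-E'(Y,f_\lambda(X))$, and $z_m$ is its value at the $m$th sample. By strict convexity, all $\hat f\in\mathcal S$ agree at the inputs. They thus share the residuals $\hat z_m=-E'(y_m,\hat f(x_m))$. The two certificates are

$$\eta_\lambda(t,\xi)=\mathbb E\big[z\,(\xi^\top X-t)_+\big],\qquad \hat\eta(t,\xi)=\frac1M\sum_{m=1}^M\hat z_m(\xi^\top x_m-t)_+.$$

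For either problem, the first-order conditions are necessary and sufficient. They state that the residual is orthogonal to $\mathcal P_1$, so that the certificate $\eta$ is a function on $\mathcal Z$, and that $|\eta|\le\lambda$. They also state that the positive and negative parts of the measure are carried by the *contact sets* $\{\eta=\lambda\}$ and $\{\eta=-\lambda\}$, respectively.

Together with Taylor's formula, these conditions give, for $f\in\mathcal F_{B+1}$ with measure $\mu$,

$$J(f)-J(f_\lambda)\ge c\|f-f_\lambda\|_2^2+\int_{\mathcal Z}(\lambda-|\eta_\lambda|)\,{\rm d}|\mu|.\tag{5}$$

### 2.4 Statistical Estimates

We write

$$\mathbb G\phi=\sum_{m=1}^M\phi(x_m,y_m)-M\,\mathbb E\phi,\qquad G=1+|E'(Y,0)|,\qquad \beta=\frac{2d}{d+3}<2.$$

By (A2), $\mathbb E[G^l\mid X]\le l!\,C^l$, and $|E'(Y,\hat y)|\le CG$ for bounded $\hat y$. If $|\phi|\le G\,g(X)$, then Bernstein's inequality gives

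$$\Pr\Big(|\mathbb G\phi|>C\big(\sqrt{MH}\,\|g\|_2+H\|g\|_\infty\big)\Big)\le2{\rm e}^{-H}.\tag{6}$$

For this inequality and for the symmetrization, contraction, and Efron–Stein inequalities, we refer to Boucheron et al. (2013). The next two statements are proved in Appendix A.

**Lemma 1 (Local fluctuations).** *Let $1\le n\le M$ and let $S\subset\mathbb B$ satisfy $M|S|\le Cn$. Suppose that $|\phi_f-\phi_{f'}|\le CG\,1_S(X)\|f-f'\|_\infty$ for $f,f'\in\mathcal F_{B+1}$. Let $n^{-1/\beta}\le\tau\le1$. Then, w.o.p., all pairs with $\|f-f'\|_\infty\le\tau$ satisfy*

$$|\mathbb G(\phi_f-\phi_{f'})|\le C\sqrt n\,\tau^{1-\beta/2}\log M.$$

**Proposition 2 (Estimation error).** *The following hold w.o.p.*

1. *The set $\mathcal S$ is a nonempty, convex, weak\* compact subset of $\mathcal F_B$. Its elements satisfy $\|\hat f-f_\lambda\|_2^2\le Cr_M\log M$ and $\|\hat f-f_\lambda\|_\infty\le M^{-1/(2d+4)}$.*
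2. *Every $f\in\mathcal F_B$ with $K\le M$ neurons satisfies*

$$J_M(f)-J_M(f_\lambda)\ge c\|f-f_\lambda\|_2^2-C\,\frac{(K+1)\log M}{M}.\tag{7}$$

## 3 Localization in the Radon Domain

### 3.1 Charts

Hyperplanes near the boundary of $\mathbb B$ cut off few samples. We treat them together with the others by rescaling the caps of the ball.

A *chart* is specified by a direction $\xi_0$ and a depth $s\in(0,1]$. Rotate $\xi_0$ to the last coordinate axis, write $x=(x',x_d)$, and set

$$u=x'/\sqrt s,\qquad v=(x_d-1+s)/s,\qquad {\rm d}x=s^{(d+1)/2}\,{\rm d}u\,{\rm d}v.$$

Let $W=[-c_0,c_0)^d$ with $c_0=1/(12d)$. To $w=(a,b)\in\overline W$, we associate the neuron

$$\sigma_w(x)=(v-a^\top u-b)_+=\Lambda(a)\,(\xi^\top x-t)_+,\tag{8}$$

where

$$\Lambda(a)=\frac{\sqrt{1+s|a|^2}}{s},\qquad \xi=\frac{(-\sqrt s\,a,\,1)}{\sqrt{1+s|a|^2}},\qquad t=\frac{1-s+sb}{\sqrt{1+s|a|^2}}.$$

The function $\Lambda$ is strictly convex. For $d=1$, the variables $u$ and $a$ are absent.

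The *cap* of the chart is $\Omega=\{x\in\mathbb B:v\ge-\frac12\}$. In the new coordinates, $\mathbb B$ is given by $|u|^2\le(1-v)(2-s(1-v))$. We record four consequences.

- The cap contains $\{|u|\le\frac12,\ |v|\le\frac12\}$.
- On the cap, $|u|\le2$ and $0\le\sigma_w\le C$.
- On $\mathbb B\setminus\Omega$, one has $|u|\le4|v|$, and hence $\sigma_w=0$.
- Since $\Omega\subset\{x_d\ge-\frac12\}$, one has $\Pr(X\notin\Omega)\ge c$.

**Lemma 3 (Atlas).** *Let $1/M\le s_0\le1$. The hyperplanes with $|t|\le1-s_0$ are covered by at most $Cs_0^{-(d-1)/2}\log M$ charts of depth at least $s_0$. Each point of $\mathbb B$ lies in at most $C\log M$ of their caps.*

*Proof.* Orient each hyperplane so that $t\ge0$. By inverting the formulas for $(t,\xi)$, we see that a chart covers $\{|\xi-\xi_0|\le c\sqrt s,\ |t-1+s|\le cs\}$. Take the depths $s=(1-c)^i\ge s_0$ with $i\ge0$. For each of them, take a maximal $c\sqrt s$-separated set of directions. These charts give the covering. If $x\in\Omega$, then $|x-\xi_0|^2\le3s$, so $x$ lies in a bounded number of caps of each depth. ∎

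### 3.2 Cubes and Slabs

Let $Q\subset W$ be a half-open cube with side $h$ and center $w_Q=(a_Q,b_Q)$. We write $w=w_Q+h\theta$ with $\theta\in I=[-\frac12,\frac12]^d$ and define

$$v_Q=\frac{v-a_Q^\top u-b_Q}{h},\qquad S_Q=\{x\in\Omega:|v_Q|\le2d\},\qquad \varphi_\theta=\big(v_Q-\theta^\top(u,1)\big)_+1_{S_Q}.$$

On the slab $S_Q$, one has $\sigma_w=h\varphi_\theta$. For $x\in\mathbb B\setminus S_Q$, the map $w\mapsto\sigma_w(x)$ is affine on $\overline Q$. The functions $\varphi_\theta$ are uniformly bounded and uniformly Lipschitz in $\theta$.

The *effective sample size* of $Q$ is $n=Ms^{(d+1)/2}h$. It satisfies

$$M\,{\rm d}x=n\,{\rm d}u\,{\rm d}v_Q,\qquad M|S_Q|\le Cn.\tag{9}$$

By the choice of $c_0$, the slab contains $\mathcal D=\{|u|\le\frac12,\ |v_Q|\le2d\}$. We say that points of $I$ are *$1/q$-separated* if their mutual distances in the maximum norm are at least $1/q$.

**Lemma 4 (Independence of separated neurons).** *For all integers $k,q\ge1$, there is a $c>0$ such that all $1/q$-separated points $\theta_1,\dots,\theta_k\in I$ and all $\alpha\in\mathbb R^k$ satisfy*

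$$\int_{\mathcal D}\Big(\sum_{j=1}^k\alpha_j\varphi_{\theta_j}\Big)^2{\rm d}u\,{\rm d}v_Q\ge c|\alpha|^2.$$

*Proof.* The creases of the $\varphi_{\theta_j}$ are distinct hyperplanes that meet the interior of $\mathcal D$. Each contains an interior point that lies on none of the others. A vanishing linear combination is differentiable at that point, so the corresponding coefficient is zero. The Gram matrix is thus positive definite. It depends continuously on the tuple, which ranges over a compact set. ∎

### 3.3 Smoothing

The next lemma is a local form of the classical fact that the Radon transform gains $(d-1)/2$ derivatives in $L_2$ (Natterer, 1986). Write

$${\rm osc}_Q\Phi=\inf_{p\in\mathcal P_{d+1}}\ \sup_Q|\Phi-p|.$$

**Lemma 5 (Smoothing).** *Let $g\in L_2(\mathbb R^d)$ have compact support in $\{|u|\le2\}$, and let $\Phi(a,b)=\int g(u,v)(v-a^\top u-b)_+\,{\rm d}u\,{\rm d}v$. For any family of disjoint cubes of side $h$,*

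$$\sum_Q({\rm osc}_Q\Phi)^2\le Ch^3\int g^2\,{\rm d}u\,{\rm d}v.$$

*Proof.* By density, we may assume that $g$ is smooth. Each second derivative of $\Phi$ is a Radon transform in slope–intercept coordinates,

$$\Psi(a,b)=\int g_1(u,a^\top u+b)\,{\rm d}u,$$

where $g_1$ is $g$ times a monomial in $u$ of degree at most two. Let $\tilde g_1$ be the Fourier transform of $g_1$ in $v$. The Fourier transform of $\Psi$ in $b$ is

$$\int\tilde g_1(u,\omega)\,{\rm e}^{{\rm i}\omega a^\top u}\,{\rm d}u.$$

As a function of $a$, this has its spectrum in the ball of radius $2|\omega|$. Its squared $L_2$ norm is $(2\pi/|\omega|)^{d-1}\int|\tilde g_1(u,\omega)|^2{\rm d}u$.

Plancherel's theorem now bounds the Sobolev–Slobodeckij seminorm of $\Psi$ of order $(d-1)/2$ by $C\|g\|_{L_2}$. To justify this, first remove the frequencies $|\omega|<\omega_0$, and then let $\omega_0\to0$ by lower semicontinuity. Hence $|\Phi|_{H^{(d+3)/2}(\mathbb R^d)}\le C\|g\|_{L_2}$.

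The Sobolev embedding and the Bramble–Hilbert lemma, which also holds for fractional orders (Dupont and Scott, 1980), give after rescaling

$${\rm osc}_Q\Phi\le Ch^{3/2}|\Phi|_{H^{(d+3)/2}(Q)}.$$

The squared seminorms over disjoint cubes add up to at most the squared seminorm over $\mathbb R^d$. ∎

## 4 Anti-Concentration of the Certificate

Fix $0<\gamma\le1/(2d+4)$ and set $\delta=M^{-\gamma/(d+4)}$. On a cube $Q$, the rough part of the certificate is the field

$$Z(\theta)=n^{-1/2}\sum_{m=1}^Mz_m\varphi_\theta(x_m),\qquad\theta\in I.$$

We show that no deterministic correction is likely to give this field many maxima of nearly the same height. It is essential that the exponent in the bound does not depend on the separation $1/q$.

**Theorem 6 (Rarity of ties).** *Fix integers $k,q\ge2$. For every cube with $n\ge M^\gamma$ and every deterministic continuous $F:I\to\mathbb R$, the event*

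$$Z+F\le3\delta\ \text{ on }I,\qquad Z+F\ge-3\delta\ \text{ at $k$ points that are $1/q$-separated}\tag{10}$$

*has probability at most $C\delta^{k/2}$. The constant does not depend on $F$ or on the cube. The same holds with $-Z$ in place of $Z$.*

*Proof.* The assumptions on $z$ that we use are symmetric, so it suffices to treat $Z$.

*Step 1: Perturbations that shift the maxima separately.* Let $\theta_1,\dots,\theta_k$ be $1/(2q)$-separated and set

$$\Gamma_{jl}=\frac Mn\,\mathbb E\big[|z|\,\varphi_{\theta_j}(X)\varphi_{\theta_l}(X)\big].$$

By (A1), (A3), (9), and Lemma 4, we have $\|\Gamma^{-1}\|\le C$. Define

$$\chi_j={\rm sign}(z)\sum_l(\Gamma^{-1})_{jl}\,\varphi_{\theta_l}(X)-c_j1_{\{X\notin\Omega\}},$$

where $c_j$ is chosen so that $\mathbb E\chi_j=0$. Then $|c_j|\le Cn/M$, $|\chi_j|\le C$, and $\mathbb E\chi_j^2\le Cn/M$. The functions

$$U_j(\theta)=\frac Mn\,\mathbb E\big[\chi_j\,z\,\varphi_\theta(X)\big]$$

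are $C$-Lipschitz and satisfy $U_j(\theta_l)=1_{\{j=l\}}$.

These constants are uniform over the tuples. We can therefore fix an integer $q'\ge2q$ such that, on the cube of side $1/q'$ centered at $\theta_j$,

$$\sum_l\big|U_l(\theta)-1_{\{j=l\}}\big|\le\tfrac12.\tag{11}$$

Divide $I$ into closed cubes of side $1/q'$. If (10) occurs, then there are $k$ of them, $I_1,\dots,I_k$, with $1/(2q)$-separated centers $\theta_j$, for which

$$\mathcal E=\Big\{\big|\max_{I_j}(Z+F)\big|\le3\delta\ \text{ for all }j\Big\}$$

occurs. The number of such choices is bounded, so it suffices to estimate $\Pr(\mathcal E)$ for one of them.

*Step 2: An unlikely shifted event.* For $\alpha$ in the grid $(20\delta\mathbb Z)^k\cap[0,1]^k$, put $U_\alpha=\sum_j\alpha_jU_j$ and

$$\mathcal E_\alpha=\Big\{\big|\max_{I_j}(Z+F+U_\alpha)\big|\le4\delta\ \text{ for all }j\Big\}.$$

Given $\alpha\ne\alpha'$, choose the index $j$ that maximizes $|\alpha_j-\alpha'_j|$. By (11), the function $U_\alpha-U_{\alpha'}$ has constant sign and modulus at least $10\delta$ on $I_j$. The events $\mathcal E_\alpha$ are therefore disjoint. We fix an $\alpha$ with $\Pr(\mathcal E_\alpha)\le(20\delta)^k$.

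*Step 3: Realization of the shift by a change of law.* Let $\chi=n^{-1/2}\sum_j\alpha_j\chi_j$. Since $|\chi|\le\frac12$ for large $M$, the measure $\tilde P=(1+\chi)P$ is a probability law. We keep $z$ fixed as a function of $(x,y)$.

Independently for each $m$, couple $(x_m,y_m)\sim P$ maximally with $(\tilde x_m,\tilde y_m)\sim\tilde P$. Let $\tilde Z$ be the field of the second sample, and set $V_m=\tilde z_m\varphi_\theta(\tilde x_m)-z_m\varphi_\theta(x_m)$. On the event that the two pairs differ, their laws are $(P-\tilde P)_+$ and $(\tilde P-P)_+$. Hence

$$M\,\mathbb EV_m=\sqrt n\,U_\alpha(\theta),\qquad M\,\mathbb E|V_m|^l\le2^lM\,\mathbb E\big[|\chi|\,|z\varphi_\theta|^l\big]\le l!\,C^l\sqrt n.$$

Apply Bernstein's inequality on an $M^{-3}$-net of $I$. Then use the Lipschitz dependence on $\theta$ and the bound $\sum_m(|z_m|+|\tilde z_m|)\le M^2$, which holds w.o.p. With probability at least $1-\delta^k$, this gives

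$$\sup_I|\tilde Z-Z-U_\alpha|\le Cn^{-1/4}\log M\le\delta.$$

When this bound holds and the second sample lies in $\mathcal E$, the first lies in $\mathcal E_\alpha$. Thus $\tilde P^{\otimes M}(\mathcal E)\le C\delta^k$.

Finally, $\mathbb E(1+\chi)^{-1}\le1+2\,\mathbb E\chi^2\le1+C/M$. The Cauchy–Schwarz inequality yields

$$P^{\otimes M}(\mathcal E)^2\le\tilde P^{\otimes M}(\mathcal E)\,\big(\mathbb E(1+\chi)^{-1}\big)^M\le C\delta^k.\qquad∎$$

## 5 The Width of Optimal ReLU Networks

### 5.1 A Sublinear Representer Theorem

**Theorem 7 (Width and estimation error).** *Assume (A1)–(A4) and either (R1) or (R2). Fix $\epsilon>0$. Then, w.o.p., the solution set of (1) is nonempty and every solution $\hat f$ satisfies*

$$\frac{c\,M\|\hat f-f_\lambda\|_2^2}{\log M}\ \le\ K_{\max}+1\ \le\ M^\epsilon\Big(\lambda^{-\frac{d-1}{d+3}}+M\|\hat f-f_\lambda\|_2^2\Big).\tag{12}$$

*Moreover,*

$$K_{\max}\le M^{\frac d{2d+3}+\epsilon}\qquad\text{and}\qquad K_{\max}\le M^\epsilon\Big(\lambda^{-\frac{d-1}{d+3}}+K_{\min}\Big).\tag{13}$$

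The power of $\lambda$ accounts for the boundary of $\mathbb B$. It is a constant in regime (R1).

*Proof.* We work on the event of Proposition 2, intersected with the event $\max_mG_m\le C\log M$ and with the other w.o.p. events specified below. None of them depends on the choice of $\hat f\in\mathcal S$.

*Step 1: Reduction to charts.* Put $s_0=c_1\lambda^{2/(d+3)}$ with a small constant $c_1$. Then $Ms_0^{(d+1)/2}\ge c\sqrt M$.

Each set $\mathbb B\cap\{\xi^\top x>1-s_0\}$ is contained in one of polynomially many sets $\mathbb B\cap\{\xi_i^\top x>1-2s_0\}$, whose volume is at most $Cs_0^{(d+1)/2}$. By (6), the sum of the $G_m$ over each of these sets is w.o.p. at most $CMs_0^{(d+1)/2}$, with $C$ independent of $c_1$. Therefore

$$|\hat\eta(t,\xi)|\le Cs_0^{(d+3)/2}<\lambda\qquad\text{for }t\ge1-s_0.$$

The contact sets are thus covered by the atlas of Lemma 3, which has at most $C\lambda^{-(d-1)/(d+3)}\log M$ charts.

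In each chart, we divide $W$ into $q^d$ equal cubes and iterate. The integer $q\ge2$ is chosen in Step 3. We stop at the first level at which $n<M^\gamma$. The cubes of that level are *terminal*, and the earlier ones are *internal*. Internal cubes have side at least $1/M$, so a chart has at most $2M^d$ of them.

*Step 2: Decomposition of the certificate.* Let $e_f(x,y)=E'(y,f_\lambda(x))-E'(y,f(x))$, so that $\hat z_m=z_m+e_{\hat f}(x_m,y_m)$.

On an internal cube, apply Lemma 1 to $\phi_f=e_f\varphi_\theta$ with $S=S_Q$ and $\tau=M^{-\gamma/2}$. Proposition 2 ensures that $\|\hat f-f_\lambda\|_\infty\le\tau$. A union bound over the internal cubes and an $M^{-2}$-net of $I$ gives, w.o.p.,

$$\sup_{\theta\in I}\ n^{-1/2}\big|\mathbb G(e_{\hat f}\varphi_\theta)\big|\le CM^{-\frac{3\gamma}{2d+6}}\log M\le\delta.\tag{14}$$

Here and below, expectations are taken with $\hat f$ held fixed.

In a given chart, let $g(x)=\rho(x)\,\mathbb E[e_{\hat f}\mid X=x]\,1_\Omega(x)$, so that $|g|\le C|\hat f-f_\lambda|$. Let $\Phi$ be the associated function of Lemma 5. Since $\sigma_w(x)$ is affine in $w$ off the slab, (8) and (9) give

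$$\frac{M\Lambda(a)}{h\sqrt n}\,\hat\eta=Z(\theta)+\frac{\sqrt n}{h^2}\,\Phi(w)+n^{-1/2}\,\mathbb G(e_{\hat f}\varphi_\theta)+(\text{an affine function of }\theta).\tag{15}$$

Call an internal cube *good* if $\sqrt n\,h^{-2}\,{\rm osc}_Q\Phi<\delta$, and *bad* otherwise. By Lemma 5 and the identity $n/h=Ms^{(d+1)/2}$, the number of bad cubes at any one level of the chart is at most

$$N_{\rm bad}=C\delta^{-2}M\int_\Omega|\hat f-f_\lambda|^2\,{\rm d}x.\tag{16}$$

This bound does not depend on the level.

*Step 3: Good cubes contain few separated contacts.* On a good cube, (14) and (15) show that the left side of (15) is within $2\delta$ of $Z+p$ for some $p\in\mathcal P_{d+1}$. Both that left side and $Z$ are bounded by $CM^2\log M$, so $\sup_I|p|\le M^3$. Replace $p$ by an element of a deterministic $\delta$-net of such polynomials. For either sign, the function

$$\frac{M\Lambda(a)}{h\sqrt n}\,(\pm\hat\eta-\lambda)$$

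is then within $3\delta$ of $\pm Z+F$, where $F=\pm p-M\lambda\Lambda(a)/(h\sqrt n)$. It is also nonpositive, and it vanishes on the contact set of that sign. Hence, $k$ contacts of one sign that are $1/q$-separated in $\theta$ would cause the event (10).

The number of triples formed by an internal cube, a sign, and an element of the net is at most $M^{C_1}$, where $C_1$ depends only on $d$. Given $A$, first choose $k$ such that $M^{C_1}\delta^{k/2}\le M^{-A-1}$. Then choose $q$ such that $q^\gamma\ge3^dk$. By Theorem 6, with probability at least $1-M^{-A}$, none of the events (10) occurs.

On that event, consider a maximal $1/q$-separated set of contacts of one sign in a good cube. It has fewer than $k$ points. The contact set of that sign therefore meets at most $3^dk$ children of the cube.

*Step 4: Counting across the scales.* Fix a chart and a sign, and let $N_j$ be the number of cubes of level $j$ that meet the contact set. Then

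$$N_0\le1,\qquad N_{j+1}\le3^dk\,N_j+q^dN_{\rm bad}.$$

The terminal level $j_*$ satisfies $q^{j_*}\le qM$. Consequently,

$$N_{j_*}\le(3^dk)^{j_*}(1+q^dN_{\rm bad})\le CM^\gamma(1+N_{\rm bad}).$$

By (6) and (9), the slab of each terminal cube contains w.o.p. at most $CM^\gamma$ inputs. Each such input defines a hyperplane in the variable $w$, along which its activation changes. These hyperplanes cut $\overline Q$ into at most $CM^{d\gamma}$ closed convex cells, and every $\sigma_w(x_m)$ is affine in $w$ on each cell.

On a cell, the contact set is the zero set of the nonnegative function

$$\lambda\Lambda(a)\mp\frac1M\sum_m\hat z_m\sigma_w(x_m).$$

This is a strictly convex function of $a$ plus an affine function of $(a,b)$. Its zero set is thus empty or a segment on which $a$ is constant. In the original coordinates, such a segment has the form $[t_1,t_2]\times\{\xi\}$, and every $(\xi^\top x_m-t)_+$ is affine in $t$ along it.

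Now sum over the signs and the charts, using (16) and the overlap bound of Lemma 3. The contact sets are unions of at most

$$N_*=M^{(d+3)\gamma}\Big(\lambda^{-\frac{d-1}{d+3}}+M\|\hat f-f_\lambda\|_2^2\Big)$$

such segments in total.

*Step 5: From segments to neurons.* The measure $\mu$ of every solution is carried by these segments and has constant sign on each. All solutions together thus involve at most $N_*$ directions.

Suppose that $\mu$ charges three disjoint Borel subsets of one segment. Some nonzero linear combination $\pi$ of its three restrictions satisfies $|\pi|\le|\mu|$ and $\int{\rm d}\pi=\int t\,{\rm d}\pi=0$. Adding or subtracting $\int(\xi^\top x-t)_+\,{\rm d}\pi$ changes neither the cost nor the fitted values, so the solution is not extreme. An extreme solution therefore has at most two neurons per segment, and $K_{\max}\le2N_*$.

For small $\gamma$, this proves the right inequality in (12). The first bound in (13) follows, after adjusting $\epsilon$, from Proposition 2, the identity $Mr_M=M^{d/(2d+3)}$, and the bound $\lambda^{-(d-1)/(d+3)}\le M^{(d-1)/(2d+3)}$.

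By (7), every solution with $K\le M$ neurons satisfies

$$M\|\hat f-f_\lambda\|_2^2\le C(K+1)\log M.$$

Apply this to the extreme points and invoke the Krein–Milman theorem to obtain the left inequality in (12). Apply it to a sparsest solution, and insert the result in the right inequality of (12), to obtain the second bound in (13). ∎

### 5.2 Relation to Earlier Work

For Gaussian noise and the quadratic loss, Stein's identity links the expected number of active atoms to the covariance between the fit and the noise. This underlies the results of Meyer and Woodroofe (2000) on shape-restricted regression, of Zou et al. (2007) on the Lasso, and of Poon and Peyré (2019) on sparse estimation over measures. That link is the closest precursor of (12). It relies on differentiation with respect to the labels, which is unavailable for binary data.

For the Lasso, Bickel et al. (2009) bound the size of the support by the prediction error. Their bound involves the largest eigenvalue of the Gram matrix of the dictionary, which is unbounded for a continuum of neurons. Duval and Peyré (2015) and Del Grande et al. (2026) prove the stability of an already finite support under small noise. Polyanskiy and Wu (2020) found an analogous gap between the worst-case and the typical number of atoms for Gaussian mixture estimators. They use complex analysis, which does not apply to a ReLU certificate.

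The use of a small change of law to obtain anti-concentration is a known principle, developed systematically by Chatterjee (2019). What we add is a simultaneous version for $k$ maxima, whose exponent is independent of their separation. Combined with the scale-independent bound (16), it controls the exact support, including neurons of arbitrarily small weight.

## 6 Sharp Exponents

### 6.1 The Dimension of the Population Solution

We call a nonzero positive measure $\nu$ on $\mathcal Z$ *$\kappa$-regular* if, for all $0<h\le1$, every ball of radius $h$ has mass at most $Ch^\kappa$ and the support is covered by $Ch^{-\kappa}$ such balls. Let $\Sigma=\{|\eta_\lambda|=\lambda\}$ be the population contact set.

**Theorem 8 (Width and dimension).** *Assume (A1)–(A4) and fix $\lambda\in(0,1]$, $\kappa\in(0,d]$, and $\epsilon>0$. Each conclusion below holds with probability tending to one.*

1. *If $|\mu_\lambda|\ge\nu$ for some $\kappa$-regular measure $\nu$, then*
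$$K_{\min}\ge c\,M^{\frac\kappa{2\kappa+3}}/\log M.$$
2. *Suppose that $\Sigma$ is nonempty, that it is covered by $Ch^{-\kappa}$ balls of radius $h$ for all $0<h\le1$, and that $\lambda-|\eta_\lambda|\ge c\,{\rm dist}(\cdot,\Sigma)^2$ on $\mathcal Z$. Then*
$$K_{\max}\le M^{\frac\kappa{2\kappa+3}+\epsilon}.$$

*Proof.* We take $h\asymp M^{-1/(2\kappa+3)}$, so that

$$h^{-\kappa}\asymp\sqrt M\,h^{3/2}\asymp Mh^{\kappa+3}\asymp M^{\frac\kappa{2\kappa+3}}.\tag{17}$$

*First part.* We construct a competitor that improves on $f_\lambda$ by $ch^{\kappa+3}$ in the empirical objective. By (7), no narrow network can achieve this.

*Local perturbations.* Since $\Sigma\subset\{|t|<1\}$, we may restrict $\nu$ to a fixed chart that it charges. Divide $W$ into cubes of side $h$. By regularity, there is a family $\mathcal Q$ of $\asymp h^{-\kappa}$ cubes with $\nu(Q)\asymp h^\kappa$.

Let $k=1+\dim\mathcal P_{d+1}$. Divide each $Q\in\mathcal Q$ into subcubes of side $h/q'$. Those of mass at least $c'h^\kappa$ carry half of $\nu(Q)$, for a suitable $c'=c'(q')$. A ball of radius $Ch/q$ has mass at most $C(h/q)^\kappa$. For a large fixed $q$ and any $q'\ge q$, we can therefore select greedily $k$ of these heavy subcubes whose centers are $1/q$-separated in $\theta$.

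Let $\nu_1,\dots,\nu_k$ be the normalized restrictions of $\nu$ to the selected subcubes. Fix $q'$ so large that the conclusion of Lemma 4 persists for the averages $\int\varphi_\theta\,{\rm d}\nu_j$. By the choice of $k$, there is a unit vector $\alpha$ such that $\pi_Q=c'h^\kappa\sum_j\alpha_j\nu_j$ annihilates $\mathcal P_{d+1}$.

Then $|\pi_Q|\le\nu$. The function $g_Q=\int\sigma_w\,{\rm d}\pi_Q(w)$ vanishes on $\mathbb B\setminus S_Q$ and satisfies

$$\|g_Q\|_\infty\le Ch^{\kappa+1},\qquad\|g_Q\|_2^2\asymp h^{2\kappa+3}.$$

For $g\in L_2(\Omega)$ and its associated $\Phi$, we have $|\int g\,g_Q\,{\rm d}x|\le Ch^\kappa\,{\rm osc}_Q\Phi$. Lemma 5, the Cauchy–Schwarz inequality, and duality then give, for every choice of signs,

$$\Big\|\sum_{Q\in\mathcal Q}\pm g_Q\Big\|_2^2\le Ch^{\kappa+3}.\tag{18}$$

In addition,

$$\mathbb E\sum_{Q,Q'}|\mathbb G(g_Qg_{Q'})|\le C\sqrt M\,h^{5/2}=o(Mh^{\kappa+3}).$$

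With probability tending to one, (18) therefore also holds for the empirical mean square, simultaneously for all signs.

*Correlation with the residuals.* Let $\Xi=\sum_Q|\mathbb G(zg_Q)|$. Since $g_Q$ vanishes off $\Omega$, (A3) gives

$${\rm Var}(zg_Q)\ge\Pr(X\notin\Omega)\,\mathbb E(zg_Q)^2\ge ch^{2\kappa+3}.$$

As $Mh\ge1$, we also have $\mathbb E|\mathbb G(zg_Q)|^4\le C(Mh^{2\kappa+3})^2$. Hölder's inequality yields $\mathbb E|\mathbb G(zg_Q)|\ge c\sqrt M\,h^{\kappa+3/2}$, and thus $\mathbb E\,\Xi\ge c\sqrt M\,h^{3/2}$.

Two slabs satisfy $|S_Q\cap S_{Q'}|\le Ch\min\{1,h/|w_Q-w_{Q'}|\}$. Only a fraction $O(h^{\kappa/2})$ of the pairs of cubes lie within distance $\sqrt h$ of each other. The Efron–Stein inequality therefore gives

$${\rm Var}\,\Xi\le CM\Big\|\sum_Q|g_Q|\Big\|_2^2\le CMh^3\big(h^{\kappa/2}+h^{1/2}\big)=o\big((\mathbb E\,\Xi)^2\big).$$

By (17), $\Xi\ge cMh^{\kappa+3}$ with probability tending to one.

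*The competitor.* Choose the signs in $g=\sum_Q\pm g_Q$ so that $\mathbb G(zg)=\Xi$. We have $|\Delta_{\rm R}g|\le C|\mu_\lambda|$. For small $\zeta>0$, the measure of $f_\lambda+\zeta g$ thus has the same sign as $\mu_\lambda$, which is $\eta_\lambda/\lambda$. The penalty then changes by exactly $\zeta\,\mathbb E[zg]$. Taylor's formula gives

$$J_M(f_\lambda+\zeta g)-J_M(f_\lambda)\le-\frac{\zeta\,\Xi}M+\frac{C\zeta^2}M\sum_mg(x_m)^2\le-ch^{\kappa+3}$$

for a small constant $\zeta$. A sparsest solution does at least as well. By (7), it follows that $(K_{\min}+1)\log M\ge cMh^{\kappa+3}$.

*Second part.* Put $r=h^{\kappa+3}\log^4M$. By (5), (12), and (17), it suffices to show that every solution satisfies $J(\hat f)-J(f_\lambda)\le r$.

Let $\mathcal G=\{f-f_\lambda:J(f)-J(f_\lambda)\le r\}$ and $D={\rm dist}(\cdot,\Sigma)$. By (4) and (5), each $g\in\mathcal G$ with measure $\pi$ satisfies

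$$\|g\|_\infty+\|\pi\|_{\mathcal M}\le2B,\qquad\|g\|_2^2+\int D^2\,{\rm d}|\pi|\le Cr.$$

Since $r\le h^2$, Hölder's inequality gives $\int(h+D)^{3/2}\,{\rm d}|\pi|\le Ch^{3/2}$.

Take an $h$-net $(t_j,\xi_j)$ of $\Sigma$ with at most $Ch^{-\kappa}$ points. Let $V\subset\mathbb R^M$ be spanned by the samples of $p_0$ and $p_01_{\{\xi_j^\top x>t_j\}}$, over all $p_0\in\mathcal P_1$ and all $j$. Then $\dim V\le Ch^{-\kappa}$.

For the nearest net point, suitably oriented, the difference

$$(\xi^\top x-t)_+-(\xi^\top x-t)1_{\{\xi_j^\top x>t_j\}}$$

is bounded by $C(h+D)$ and supported in $\{|\xi_j^\top x-t_j|\le C(h+D)\}$. By (6), applied to dyadic widths, all these slabs contain w.o.p. at most $CM(h+D)$ inputs. The sample vector of the neuron is then within $C\sqrt M\,(h+D)^{3/2}$ of $V$.

Let $\varsigma_m$ be independent random signs, and set $\mathcal R=\mathbb E\sup_{g\in\mathcal G}|\sum_m\varsigma_mg(x_m)|$. Split the sample vector of $g$ into its projections on $V$ and $V^\perp$. Bound the first part by the Cauchy–Schwarz inequality. For the second, apply the sub-Gaussian maximal inequality to the projected neurons, divided by $(h+D)^{3/2}$, on an $M^{-3}$-net of $\mathcal Z$, and integrate against $|\pi|$. This gives

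$$\mathcal R\le C\Big(h^{-\kappa}\,\mathbb E\sup_{g\in\mathcal G}\sum_mg(x_m)^2\Big)^{1/2}+C\sqrt{M\log M}\,h^{3/2}.$$

By symmetrization and contraction, the inner expectation is at most $C(Mr+\mathcal R)$. Hence $\mathcal R\le Ch^{-\kappa}\log^2M$.

On the relevant range, the loss at the $m$th sample is $CG_m$-Lipschitz. Also, $\mathbb E[\max_mG_m\mid x_1,\dots,x_M]\le C\log M$. A second use of symmetrization and contraction yields

$$\mathbb E\sup_{f-f_\lambda\in\mathcal G}\big|(J_M-J)(f)-(J_M-J)(f_\lambda)\big|\le\frac{C\mathcal R\log M}M=o(r).$$

With probability tending to one, $J_M(f)>J_M(f_\lambda)$ for every $f$ with $J(f)-J(f_\lambda)=r$. By convexity, no such $f$ lies on the segment from $f_\lambda$ to a solution. This proves the claim. ∎

### 6.2 Examples

**Corollary 9 (Sharpness).** *Let $d\ge1$ and $\kappa\in\{1,\dots,d\}$, and let $E$ be the quadratic or the logistic loss. For every sufficiently small fixed $\lambda>0$, there is a law that satisfies (A1)–(A4), with $X$ uniform on $\mathbb B$, for which*

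$$\frac{\log K_{\min}}{\log M}\quad\text{and}\quad\frac{\log K_{\max}}{\log M}\quad\text{both converge in probability to}\quad\frac\kappa{2\kappa+3}.$$

*In particular, the exponent $d/(2d+3)$ in Theorem 7 cannot be lowered.*

*Proof.* An even function $\eta_0\in C_c^\infty(-1,1)$ of $t$ alone satisfies the moment conditions of the Radon transform. By the range and support theorems (Helgason, 2011), it equals ${\rm R}\psi_0$ for some smooth $\psi_0$ supported in the interior of $\mathbb B$.

For $\kappa=d$, take $0\le\eta_0\le1$ with $\eta_0=1$ on $[-\frac12,\frac12]$, and set $\psi=\psi_0$. Let $f^\circ$ be given by (3) with the uniform measure on $\{|t|\le\frac12\}$.

For $\kappa<d$, take $\eta_0(t)=1-t^2$ for $|t|\le\frac12$, and $0\le\eta_0\le\frac34$ elsewhere. Set $\psi=\psi_0+c_2\sum_{i>\kappa+1}\partial_i^2\psi_0$ with a small $c_2>0$. Then

$${\rm R}\psi(t,\xi)=1-t^2-2c_2\sum_{i>\kappa+1}\xi_i^2\quad\text{for }|t|\le\tfrac12,\qquad|{\rm R}\psi|\le\tfrac78\quad\text{elsewhere}.$$

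Let $f^\circ(x)=|(x_1,\dots,x_{\kappa+1})|$. Its measure is a positive multiple of the uniform measure on the $\kappa$-dimensional set $\{{\rm R}\psi=1\}$.

In both cases, choose the labels so that

$$\mathbb E[-E'(Y,f^\circ(X))\mid X]=\lambda\,\Delta\psi(X)/\rho(X).$$

For the quadratic loss, let $Y$ be $f^\circ+\lambda\Delta\psi/\rho$ plus an independent random sign. For the logistic loss, let

$$\Pr(Y=1\mid X)=(1+{\rm e}^{-f^\circ})^{-1}+\lambda\Delta\psi/\rho,$$

which stays away from $0$ and $1$ when $\lambda$ is small.

The residual is orthogonal to $\mathcal P_1$, and its certificate is

$$\lambda\int\Delta\psi(x)\,(\xi^\top x-t)_+\,{\rm d}x=\lambda\,{\rm R}\psi(t,\xi).$$

The optimality conditions hold, so we may take $f_\lambda=f^\circ$. The lower bound follows from the first part of Theorem 8. The upper bound follows from the second part if $\kappa<d$, and from Theorem 7 if $\kappa=d$. ∎

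### 6.3 Discussion

Consider a finite network with at least $K_{\min}$ units, trained with weight decay on its input and output weights and with unpenalized biases and skip connection. Its global minimizers solve (1) (Parhi and Nowak, 2021). Under the assumptions of Theorem 7, the functions that they realize therefore use at most $M^{d/(2d+3)+\epsilon}$ directions, however large the architecture is.

At the lower end of regime (R2), the estimator satisfies $\|\hat f-f^*\|_2^2\le Cr_M\log^2M$. This follows from Proposition 2 and from $c\|f_\lambda-f^*\|_2^2\le L(f_\lambda)-L(f^*)\le C\lambda$. For Gaussian regression, this is the minimax rate up to logarithms (Parhi and Nowak, 2023). Theorem 7 shows that the extreme solutions reach this rate with fewer than $\sqrt M$ neurons, without any constraint on the width.

The constants in our results depend on $d$, and the multiscale count loses a factor $M^\epsilon$. The statements concern global minimizers. They do not cover noiseless least squares, where (A3) fails, or the interpolation limit. For the problem of the sparsest solution, (13) shows that, at fixed $\lambda$, any extreme point is optimal up to a factor $M^\epsilon$. It does not provide an algorithm for the exact minimum.

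## Appendix A. Empirical-Process Bounds

We use the following approximation theorem of Siegel (2023), which sharpens results of Matoušek (1996). For every probability measure on $[-1,1]\times\mathbb S^{d-1}$ and every $K\ge1$, there is a probability measure with at most $K$ atoms such that the two averages of $(\xi^\top x-t)_+$ differ by at most $CK^{-1/2-3/(2d)}$, uniformly on $\mathbb B$. For $d=1$, this is the classical polygonal approximation of a convex function.

Apply this theorem to the positive and negative parts of $\mu$ and discretize the parameters. For $0<\tau\le1$, this shows that $\mathcal F_{B+1}$ has a uniform $\tau$-net whose log-cardinality is at most

$$C\tau^{-\beta}\log(2/\tau).\tag{19}$$

*Proof of Lemma 1.* Let $\tau_j=2^{-j}\tau$, and let $j_*$ be the last index with $\tau_j\ge n^{-1/\beta}$. Connect $f$ to $f'$ through their approximations in nets of meshes $\tau_0,\dots,\tau_{j_*}$. A link of level $j$ has uniform length at most $3\tau_j$.

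Apply (6) with $H=C\tau_j^{-\beta}\log M$, using (19) and $\tau_j^{-\beta}\le n$. W.o.p., every link of level $j$ contributes at most

$$C\tau_j\big(\sqrt{nH}+H\big)\le C\sqrt n\,\tau_j^{1-\beta/2}\log M.$$

These bounds sum geometrically because $\beta<2$.

By (6), we also have $\sum_mG_m1_S(x_m)\le Cn\log M$ w.o.p. The two remaining ends of the chain thus contribute at most $C\tau_{j_*}n\log M$. Since $\tau_{j_*}<2n^{-1/\beta}$, this is at most $C\sqrt n\,\tau^{1-\beta/2}\log M$. ∎

*Proof of Proposition 2.* Put $\ell_f=E(Y,f(X))-E(Y,f_\lambda(X))$. Then

$$J_M(f)-J_M(f_\lambda)=J(f)-J(f_\lambda)+\mathbb G\ell_f/M.$$

Consider a subclass of $\mathcal F_{B+1}$ that has a $\tau$-net with at most ${\rm e}^H$ elements, where $H\ge\log M$. By (6), w.o.p., every net element $f'$ satisfies $|\mathbb G\ell_{f'}|\le C(\sqrt{MH}\,\|f'-f_\lambda\|_2+H)$. If $f'$ approximates $f$, then (5) and Young's inequality give

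$$J_M(f)-J_M(f_\lambda)\ge\tfrac12\big(J(f)-J(f_\lambda)\big)-C\Big(\frac HM+\tau^2\Big)-\frac{|\mathbb G(\ell_f-\ell_{f'})|}M.\tag{20}$$

For the networks with $K$ neurons, take $\tau=1/M$ and $H=C(K+1)\log M$. The last term of (20) is at most $C/M$, because $\sum_mG_m\le CM$ w.o.p. A union bound over $K\le M$ proves (7).

For the whole class $\mathcal F_{B+1}$, take $\tau=\sqrt{r_M}$, so that $\tau^{-\beta}=Mr_M$. Use (19) for $H$, and use Lemma 1 with $n=M$ for the last term. Then (20) shows that every $f\in\mathcal F_{B+1}$ with $J_M(f)\le J_M(f_\lambda)$ satisfies

$$J(f)-J(f_\lambda)\le Cr_M\log M\le\lambda.$$

By (4), such an $f$ lies in $\mathcal F_B$.

The convex set $\{J_M\le J_M(f_\lambda)\}$ thus contains $f_\lambda$ and does not meet $\mathcal F_{B+1}\setminus\mathcal F_B$. It is therefore contained in $\mathcal F_B$. Existence and compactness of $\mathcal S$ follow by lower semicontinuity, and (5) gives the $L_2$ bound.

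Finally, $g=\hat f-f_\lambda$ is bounded and Lipschitz, so that $\|g\|_\infty^{d+2}\le C\|g\|_2^2$. Since $r_M\log M=o(M^{-1/2})$, the uniform bound follows. ∎
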